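\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Tr}{\mathrm{Trial}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{The Value of Holding Vaccines in Reserve on Trees Under Immunization Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vaccine that acts only after a delay can fail, so a planner may wish to keep some doses back and use them where failures occur. We study how much this can gain over giving all $k$ doses at time zero, for an SI epidemic with rate $\lambda$ and a single source on a tree. For a known delay $\tau$, we show that every adaptive policy can be replaced by a time-zero lottery that vaccinates each node with the same probability and saves each node with at least $3/4$ of its former probability. Under a hard budget, the worst-case ratio of the two optimal rewards converges, as $k\to\infty$, to an explicit function of $\lambda\tau$ whose maximum is exactly $4/3$. For a random delay shared by all doses, we determine the large-budget ratio to within an additive $1/2$ for every delay distribution. It is $\ln(\lambda/\mu)+O(1)$ for an exponential delay with rate $\mu\le\lambda$. Finally, if the end of an immunization period is observable and $k$ is large, one of two simple policies always earns a third of the adaptive optimum: give every dose now, or give one dose and the rest when its period ends.
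\end{abstract}

\section{Introduction}

Vaccines and software patches take time to work, and an epidemic keeps moving during that time. A planner therefore faces a trade-off. A node near the source shields many others but may be infected before it becomes immune, while a distant node is a safer choice that shields few. The delay also raises a question of timing. The planner could try the valuable nodes first, watch which attempts fail, and spend the remaining doses behind those failures only. With instant immunity there would be no reason to do so, because a dose given at time zero never fails.

\vspace{2pt}
\noindent\textbf{Prior Work and Motivation:} Li, Huang, Lee, and Eun~\cite{LHLE} formulated the trade-off for the susceptible-infected (SI) model on a tree, with a random immunization time common to all doses. They derived the expected reward of a set of $k$ nodes, proved that it is monotone and submodular, and obtained a greedy $(1-1/e)$-approximation. Their algorithm and their benchmark both use the whole budget at one instant. We ask what is lost by this restriction.

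Sequential vaccination appears in the stochastic firefighter problem~\cite{TCM}, where protection is immediate and decisions are sequential because a new budget arrives in each round. Here the entire supply is available from the start, and waiting is a choice. The quantity of interest is thus an \emph{adaptivity gap}~\cite{DGV}. For monotone submodular objectives with independent items, this gap is $e/(e-1)$~\cite{AN}. The closest results with dependent outcomes concern influence maximization. Chen and Peng~\cite{CP} placed the gap on out-arborescences between $e/(e-1)$ and $2$, and de Azevedo and Hennebelle~\cite{AH} extended the bound $2$ to bi-directed forests. These results do not cover delayed vaccination, where all doses on a path race against the same infection and a dose's prospects change while the planner waits. We are not aware of an earlier determination of the gap for this model. It turns out to be smaller than $e/(e-1)$ for a known delay and large budgets, and unbounded for an unknown delay.

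\vspace{2pt}
\noindent\textbf{Our Contributions:} We work in the single-source tree model of~\cite{LHLE}. Let $\Gamma_k$ be the supremum, over trees, of the ratio between the best adaptive reward and the best time-zero reward, each with at most $k$ doses. Let $p_d$ be the probability that a dose given at time zero at depth $d$ succeeds. Our results are as follows.
\begin{itemize}
\item First, for a constant delay, we prove that
\[
\lim_{k\to\infty}\Gamma_k=\max_{d\ge1}\frac{1}{1-p_d(1-p_d)}\le\frac43,
\]
with equality when, for example, $\lambda\tau=\ln2$. If the time-zero plan may be random and meet its budget in expectation, the bound holds for every $k$ and for each node separately.

\item Second, for a constant delay and every $k$, we show that the greedy algorithm of~\cite{LHLE} earns at least half of the \emph{adaptive} optimum.

\item Third, for every distribution of the common delay, we give an explicit number $M$ such that all limit points of $\Gamma_k$ lie in $[M,M+1/2]$. Over all distributions and budgets, the worst gap on trees with at most $n$ nodes is $\Theta(\log n)$.

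\item Finally, when the end of an immunization period is observable, we show that on every tree and for every delay distribution, either immediate vaccination or a single trial dose followed by one round is within a factor $2.92+o(1)$ of optimal as $k\to\infty$.
\end{itemize}

For a finite hard budget, the upper bounds behind the first and third items carry a factor $1+O(k^{-1}\log(k+1))$. We do not know whether it can be removed. The restriction on the network is needed: with cycles, the gap can be $\Omega(n/\log^2n)$ even for a constant delay.

\section{Notation and Problem Formulation}\label{se:model}

Let $G=(V,E)$ be a tree on $n$ nodes, rooted at the source $s$, and let $V'=V\setminus\{s\}$. Node $v$ has depth $d_v$ and a set $N_v$ of $n_v$ descendants. We write $A_v$ for its set of ancestors other than $s$. Neither set contains $v$. The infection crosses the edge above $v$ in time $X_v$, and these times are independent exponentials with rate $\lambda$. Their sum along the path from $s$ to $v$ is $Z_v$, with $Z_s=0$. We call the process with infection times $Z_v$ the \emph{free epidemic}.

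The immunization time $\tau\in(0,\infty)$ is independent of the epidemic and common to all doses. A node $v\in V'$ vaccinated at time $T_v$ becomes immune at time $T_v+\tau$ if it is still healthy then. We set $T_v=\infty$ if $v$ is never vaccinated, and say that the dose \emph{succeeds} if $Z_v>T_v+\tau$. As in~\cite{LHLE}, a node is \emph{saved} if it has an immune ancestor. On each path the infection follows the free epidemic until it meets the first immune node. Hence $u$ is saved if and only if a dose in $A_u$ succeeds. The reward is the expected number of saved nodes.

Define
\[
\pi_d(t)=\pr\{\Poi(\lambda t)<d\},\quad p_d=\Ex[\pi_d(\tau)],\quad q_d=1-p_d.
\]
Then $p_{d_v}=\pr\{Z_v>\tau\}$, and $p_d$ increases strictly from $p_0=0$ to $1$. The events $\{Z_v>\tau\}$ are nested along a path. Vaccinating $S\subseteq V'$ at time zero therefore has reward
\begin{equation}\label{eq:r}
r(S)=\sum_{u\in V'}r_u(S),\qquad r_u(S)=\max_{v\in S\cap A_u}p_{d_v},
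\end{equation}
where an empty maximum is $0$. This is the monotone submodular function of~\cite{LHLE}, summed by saved node. We write $\Delta(S,v)=r(S\cup\{v\})-r(S)$.

An \emph{adaptive policy} gives at most $k$ doses, at times and places of its choice, and may randomize. It knows $G$, $\lambda$, and the distribution of $\tau$. It observes infections as they occur, and it observes when an immunization period ends. Thus it learns $\tau$ at the end of the first such period. Let $\Ad_k$ be the supremum of the rewards of these policies, and let $\Fix_k=\max_{|S|\le k}r(S)$. Our problem is to determine
\[
\Gamma_k=\sup_G\frac{\Ad_k}{\Fix_k}
\]
for given $\lambda$ and distribution of $\tau$, where $G$ ranges over finite rooted trees with $\Fix_k>0$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\caption{Notations}\label{tab:notation}
\centering
\small
\begin{tabular}{|c|l|}
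\hline
$\lambda,\ \tau,\ k$ & Infection rate, immunization time, budget\\ \hline
$Z_v$ & Infection time of $v$ in the free epidemic\\ \hline
$T_v$ & Vaccination time of $v$\\ \hline
$p_d=1-q_d$ & Time-zero success probability at depth $d$\\ \hline
$\pi_d(t)$ & The same probability given $\tau=t$\\ \hline
$x_v$ & Probability that $v$ is vaccinated\\ \hline
$a_u$ & Probability that $u$ is saved\\ \hline
$\Gamma_k$ & Worst-case adaptivity gap on trees\\ \hline
\end{tabular}
\end{table}

For upper bounds we may give the planner more information. Let $\mathcal F_t$ be generated by $\tau$, the planner's private randomness, and the free epidemic up to time $t$. A \emph{schedule} is a family of $(\mathcal F_t)$-stopping times $(T_v)_{v\in V'}$ of which at most $k$ are finite. Every adaptive policy is a schedule, since $\mathcal F_t$ determines all its observations up to time $t$. Conditioned on $\tau=t$, a schedule becomes a schedule for the constant delay $t$.

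For a schedule, put $x_v=\pr\{T_v<\infty\}$ and $a_u=\pr\{u\text{ is saved}\}$, so that $\sum_vx_v\le k$. Whenever a node $u$ is fixed, we list $A_u$ as $v_1,\dots,v_h$, with $v_i$ at depth $i$, and abbreviate $x_{v_i}$ to $x_i$.

With one dose, waiting is useless. That dose is given before anything is learned about $\tau$, and by memorylessness it succeeds at $v$ with conditional probability at most $p_{d_v}$. The reward is at most $\sum_vx_vn_vp_{d_v}\le\Fix_1$, so $\Gamma_1=1$. With more doses this argument breaks down, since $r(S)$ can be much smaller than the sum of its single-node rewards.

\section{Main Results}\label{se:main}

Throughout this section, $\tau$ is a constant. We bound the reward of a schedule and compare the bound with a time-zero lottery. We then convert the lottery into a set of $k$ nodes, construct matching examples, and analyze the greedy algorithm.

\subsection{Reward of an Adaptive Policy}

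Suppose that $v_j$ is vaccinated at time zero. A second time-zero dose at a deeper node $v_i$ adds $p_i-p_j$ to the probability of saving $u$. The next lemma shows that careful timing can improve on this by at most the factor $1/q_j$.

\begin{lemma}\label{lem:hazard}
For a constant delay, every schedule, every $u\in V'$, and every integer $j\ge0$,
\begin{equation}\label{eq:hazard}
a_u\le p_j+\frac1{q_j}\sum_{j<i\le h}x_i(p_i-p_j).
\end{equation}
\end{lemma}

\begin{proof}
Extend the path $s,v_1,\dots,v_h$ by infinitely many fictitious edges with independent rate-$\lambda$ crossing times. Let $Y(t)$ be the depth that the free epidemic has reached on it at time $t$. Then $Y$ is a Poisson process with respect to $(\mathcal F_t)$, enlarged by the fictitious infections. Write $T_i=T_{v_i}$. The dose at $v_i$ succeeds exactly when $T_i<\infty$ and $Y(T_i+\tau)<i$.

The event $\{Y(\tau)<j\}$ has probability $p_j$. Outside this event, $u$ can be saved only if
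\[
B_i=\{T_i<\infty,\ j\le Y(T_i+\tau)<i\}
\]
occurs for some $j<i\le h$. Set $q_d=1$ for $d<0$. By the strong Markov property, on $\{T_i<\infty,\ Y(T_i)=y\}$ we have
\begin{equation}\label{eq:cond}
\pr\{B_i\mid\mathcal F_{T_i}\}=q_{j-y}-q_{i-y}\le1-\frac{q_{i-y}}{q_{j-y}}.
\end{equation}
For $d\ge0$, the quantity
\[
\frac{q_d}{q_d-q_{d+1}}=\sum_{l\ge0}\frac{(\lambda\tau)^l\,d!}{(d+l)!}
\]
decreases in $d$. Also $q_{d+1}/q_d=1$ for $d<0$. Thus $q_{d+1}/q_d$ is nonincreasing on the integers, and multiplying these ratios gives $q_{i-y}/q_{j-y}\ge q_i/q_j$. By (\ref{eq:cond}),
\[
\pr\{B_i\}\le x_i(1-q_i/q_j)=x_i(p_i-p_j)/q_j.
\]
A union bound completes the proof.
\end{proof}

\subsection{A Time-Zero Lottery}

We apply systematic sampling~\cite{Madow} along all paths from the root at once. That fractional facility locations on a tree can be rounded without loss in expectation is classical; see Kolen~\cite{Kolen}.

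Given $x\in[0,1]^{V'}$, assign to each $v\in V'$ the interval
\[
J_v=[\alpha_v,\alpha_v+x_v),\qquad\alpha_v=\sum_{w\in A_v}x_w.
\]
Draw one uniform $U\in[0,1)$, and let $S_x$ consist of the nodes whose intervals meet $U+\mathbb Z$.

\begin{lemma}\label{lem:lottery}
For any delay distribution, $\pr\{v\in S_x\}=x_v$ for all $v$, and for each $u$ there is $j\in\{0,\dots,h\}$ with
\begin{equation}\label{eq:lottery}
\Ex[r_u(S_x)]=p_j+\sum_{j<i\le h}x_i(p_i-p_j).
\end{equation}
\end{lemma}

\begin{proof}
An interval of length $\sigma$ meets $U+\mathbb Z$ with probability $\min\{1,\sigma\}$, which gives the first claim. The intervals of $v_l,\dots,v_h$ form a single interval of length $\sigma_l=x_l+\dots+x_h$. Since
\[
r_u(S)=\sum_{l=1}^h(p_l-p_{l-1})\,\ind\{S\cap\{v_l,\dots,v_h\}\ne\emptyset\},
\]
we get $\Ex[r_u(S_x)]=\sum_l(p_l-p_{l-1})\min\{1,\sigma_l\}$. Let $j$ be the largest index with $\sigma_j\ge1$, or $0$ if there is none. The terms with $l\le j$ sum to $p_j$. Exchanging the order of summation in the others gives (\ref{eq:lottery}).
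\end{proof}

Define
\begin{equation}\label{eq:rho}
\rho=\min_{d\ge1}\,(1-p_dq_d)\ \ge\ \frac34.
\end{equation}
The minimum exists because $p_dq_d\to0$, and it depends only on $\lambda\tau$.

\begin{theorem}\label{th:point}
Consider any schedule on a tree with a constant delay, and let $x$ be its vector of vaccination probabilities. Vaccinating $S_x$ at time zero gives every node the same probability of being vaccinated, and
\[
\Ex[r_u(S_x)]\ge\rho\,a_u\ge\tfrac34\,a_u\qquad\text{for every }u\in V'.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hazard} with the index $j$ from Lemma~\ref{lem:lottery}. The sum in (\ref{eq:lottery}) is then at least $q_j(a_u-p_j)$. As $a_u\le1$,
\[
\Ex[r_u(S_x)]\ge p_j^2+q_ja_u\ge(p_j^2+q_j)a_u=(1-p_jq_j)a_u.\qedhere
\]
\end{proof}

\subsection{From the Lottery to a Set of $k$ Nodes}

The lottery uses at most $k$ doses on average, but its size need not be concentrated. We next show that a hard budget costs only the fraction
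\[
\eps_k=\min\left\{\frac1e,\ \frac{2\log_2(k+1)}{k}\right\}.
\]
We start from two solutions that are optimal at the same price per dose, as in the $k$-median method of Jain and Vazirani~\cite{JV}. We then splice them at a few extra nodes. Li and Svensson~\cite{LS} also use extra facilities to round such a pair.

\begin{lemma}\label{lem:splice}
For any tree and any delay distribution, if $S\subseteq V'$ is random with $\Ex[|S|]\le k$, then $\Fix_k\ge(1-\eps_k)\Ex[r(S)]$.
\end{lemma}

\begin{proof}
For every set $R$, submodularity gives $\Ex[r(S)]\le r(R)+k\max_v\Delta(R,v)$. As in~\cite{NWF}, each greedy step therefore closes at least a $1/k$ fraction of the gap to $\Ex[r(S)]$, and $\Fix_k\ge(1-1/e)\Ex[r(S)]$. It remains to prove the logarithmic bound.

\vspace{1mm}
\noindent\textbf{Part I.} For $P\subseteq V$, call the components of $G-P$ and the singletons of $P$ the \emph{pieces}. We claim the following. If the nodes of a rooted tree have integer weights at most $1$, with total at least an integer $b\ge0$, then there is a set $P$ with $|P|\le\log_2(b+1)$ for which some union of pieces has weight exactly $b$.

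For $b=0$, take $P$ and the union empty. For $b\ge1$, choose a deepest node $w$ whose subtree has weight at least $b$, and put $w$ in $P$. The singleton $\{w\}$ and the subtrees of its children each have weight at most $b$. Take those of positive weight in decreasing order, stopping before the sum exceeds $b$. At least one is taken, and if the sum reaches $b$ we are done.

Otherwise there is a remainder $b'\ge1$, and the next set has weight at least $b'+1\ge2$. It is therefore the subtree of a child. By the ordering, $b-b'\ge b'+1$, that is, $b'+1\le(b+1)/2$. Induction inside that subtree, with target $b'$, proves the claim.

\vspace{1mm}
\noindent\textbf{Part II.} If some maximizer of $r$ has at most $k$ nodes, the lemma is immediate. Otherwise let $c>0$ be the smallest price at which $\Phi(R)=r(R)-c|R|$ has a maximizer of size at most $k$. There are finitely many sets, so by letting the price increase to $c$ we find maximizers $S_1,S_2$ at price $c$ with $|S_1|\le k<|S_2|$. Put $L=\max\Phi\ge0$. Then
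\begin{equation}\label{eq:lagr}
\Ex[r(S)]\le L+ck.
\end{equation}

Apply Part I with weights $\ind\{v\in S_2\}-\ind\{v\in S_1\}$ and target $k-|S_1|$. We obtain $P$, with $|P|\le\log_2(k+1)$, and a union of pieces $C$. With $P'=P\setminus\{s\}$, define
\begin{align*}
H&=(S_2\cap C)\cup(S_1\setminus C)\cup P',\\
H'&=(S_1\cap C)\cup(S_2\setminus C)\cup P'.
\end{align*}
The choice of $C$ gives $k\le|H|\le k+|P|$.

For $R\supseteq P'$, the value $r_u(R)$ depends only on which nodes of $A_u$ below the deepest node of $A_u\cap P'$ belong to $R$ (on all of $A_u$ if that intersection is empty). These nodes lie in one piece. On that piece, one of $H,H'$ agrees with $S_1$ and the other with $S_2$. Hence
\[
r(H)+r(H')=r(S_1\cup P')+r(S_2\cup P'),
\]
and the same identity holds for the sizes. Monotonicity of $r$ gives $\Phi(S_i\cup P')\ge L-c|P|$ for $i=1,2$, while $\Phi(H')\le L$. Thus $\Phi(H)\ge L-2c|P|$.

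A uniformly random $k$-subset of $H$ keeps the node attaining each maximum in (\ref{eq:r}) with probability $k/|H|$. Therefore
\begin{align*}
\Fix_k&\ge\frac{k}{|H|}\bigl(L+c|H|-2c|P|\bigr)\\
&\ge\Bigl(1-\frac{|P|}{k}\Bigr)L+ck-2c|P|\\
&\ge\Bigl(1-\frac{2|P|}{k}\Bigr)(L+ck).
\end{align*}
Together with (\ref{eq:lagr}) and the greedy bound, this proves the lemma.
\end{proof}

\subsection{The Exact Gap for Large Budgets}

\begin{theorem}\label{th:exact}
For every constant delay,
\[
\Gamma_k\le\frac{1}{(1-\eps_k)\rho}\ \text{ for all }k,\qquad\lim_{k\to\infty}\Gamma_k=\frac1\rho.
\]
The limit is approached by policies that vaccinate only at times $0$ and $\tau$.
\end{theorem}

\begin{proof}
The upper bound follows by summing Theorem~\ref{th:point} over $u$ and applying Lemma~\ref{lem:splice}.

For the lower bound, let $d$ attain the minimum in (\ref{eq:rho}), and write $p=p_d$ and $q=q_d$. For large $k$, put
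\[
g=\lfloor\sqrt k\rfloor,\qquad\ell=\left\lfloor\frac{k-g}{gq}\right\rfloor,
\]
so that $k/(g\ell)\to q$. Attach to $s$ a total of $g$ paths of $d$ edges, and call their ends \emph{gates}. Attach to each gate $\ell$ paths of $D$ edges, and call their ends \emph{hubs}. Give each hub $W$ leaf children. Choose $D$ so that $\pi_D(2\tau)\ge1-1/k$.

The policy vaccinates every gate at time zero. At time $\tau$, it vaccinates the hubs below infected gates while supplies last. The number $Q$ of infected gates is binomial with parameters $g$ and $q$. Since $k-g\ge\ell gq$, at most $\ell|Q-gq|$ of these hubs go without a dose, and $\Ex[|Q-gq|]\le\sqrt g$. A vaccinated hub can fail only if the $D$ edges above it are crossed in total time at most $2\tau$. Hence
\[
\Ad_k\ge g\ell W\bigl(1-g^{-1/2}-k^{-1}\bigr).
\]

A fixed set saves the leaves of a hub with probability at most $p$, unless it contains one of the $D$ nodes below the gate on the path to that hub. This exception applies to at most $k$ hubs. Thus $\Fix_k\le W(g\ell p+kq)+n_0$, where the number $n_0$ of non-leaf nodes does not depend on $W$. Letting $W\to\infty$ gives
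\[
\Gamma_k\ge\frac{1-g^{-1/2}-k^{-1}}{p+qk/(g\ell)}.
\]
As $k\to\infty$, the right side tends to $1/(p+q^2)=1/\rho$.
\end{proof}

The limit equals $4/3$ exactly when some $p_d$ equals $1/2$, for instance when $\lambda\tau=\ln2$. It tends to $1$ as $\lambda\tau\to0$. It tends to $4/3$ as $\lambda\tau\to\infty$, because the increments $p_{d+1}-p_d$ then vanish uniformly. By Lemma~\ref{lem:splice}, the same examples show that the constant $\rho$ in Theorem~\ref{th:point} is the best possible for every $\lambda\tau$, whatever lottery is used.

\subsection{Greedy Algorithm}

The algorithm of~\cite{LHLE} starts from $R_0=\emptyset$ and forms $R_{i+1}$ by adding a node that maximizes $\Delta(R_i,\cdot)$. It has a guarantee against adaptive policies for all budgets.

\begin{theorem}\label{th:greedy}
On every tree with a constant delay, and for every $k$, the reward $r(R_k)$ is at least half the reward of any schedule. In particular, $\Gamma_k\le2$.
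\end{theorem}

\begin{proof}
Let the schedule have reward $a=\sum_ua_u>0$. Fix a set $R$, and put $\theta_u=r_u(R)$, which equals $p_j$ for some $j$. By (\ref{eq:r}), $\Delta(R,v)=\sum_{u\in N_v}(p_{d_v}-\theta_u)^+$. Lemma~\ref{lem:hazard}, the bound $a_u\le1$, and the Cauchy--Schwarz inequality give
\begin{align*}
k\max_v\Delta(R,v)&\ge\sum_u\sum_{v\in A_u}x_v(p_{d_v}-\theta_u)^+\\
&\ge\sum_u(1-\theta_u)(a_u-\theta_u)^+\\
&\ge\sum_{u:\,a_u>0}\frac{((a_u-\theta_u)^+)^2}{a_u}\ge\frac{((a-r(R))^+)^2}{a}.
\end{align*}
Let $\delta_i=1-r(R_i)/a$. If $\delta_k\le0$ we are done. Otherwise all $\delta_i$ are positive and $\delta_{i+1}\le\delta_i(1-\delta_i/k)$. It follows that $1/\delta_{i+1}\ge1/\delta_i+1/k$. Since $\delta_0=1$, we obtain $\delta_k\le1/2$.
\end{proof}

\section{Random-Delay Scenarios}\label{se:random}

We now let $\tau$ have any distribution on $(0,\infty)$. Waiting then has a second benefit, because the first dose reveals how long the others will take.

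\subsection{The Gap for an Arbitrary Distribution}

Define
\[
m(t)=\sup_{d\ge1}\frac{\pi_d(t)}{p_d},\qquad M=\Ex[m(\tau)].
\]
We have $\max\{1,e^{-\lambda t}/p_1\}\le m(t)\le1/p_1$. Thus $M$ is finite and at least $1$, and $M=1$ exactly when $\tau$ is constant. Expected maximal likelihood ratios of this kind measure the value of side information in the theory of maximal leakage~\cite{IWK}.

\begin{theorem}\label{th:random}
For every distribution of the common delay and every $k$,
\[
\Bigl(1-\frac1k\Bigr)M\le\Gamma_k\le\frac{1}{1-\eps_k}\min\left\{\frac{4M}{3},\ \frac{M}{1-e^{-M}}\right\}.
\]
In particular, all limit points of $\Gamma_k$ lie in $[M,M+1/2]$.
\end{theorem}

The proof needs one more property of the lottery. For $\beta=1$, its hypothesis has the same form as the path bound in~\cite[Lemma~4.2]{CP}.

\begin{lemma}\label{lem:beta}
Let $x\in[0,1]^{V'}$, $\beta\ge1$, $u\in V'$, and $a\in[0,1]$. If
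\[
a\le p_j+\beta\sum_{j<i\le h}x_ip_i\qquad\text{for all }j\ge0,
\]
then $\Ex[r_u(S_x)]\ge a(1-e^{-\beta})/\beta$.
\end{lemma}

\begin{proof}
Let $\Psi(z)=\sum_{i\le h:\,p_i>z}x_ip_i$. For $0\le z<1$, the hypothesis at the largest $j$ with $p_j\le z$ gives $\Psi(z)\ge(a-z)/\beta$.

Let $\theta$ be the value $p_j$ in (\ref{eq:lottery}). If $\theta\ge a$, the claim is clear. If $\theta=0$, then $\Ex[r_u(S_x)]=\Psi(0)\ge a/\beta$. Otherwise use $p_i-\theta=\theta p_i\int_\theta^{p_i}z^{-2}dz$ in (\ref{eq:lottery}) to get
\begin{align*}
\Ex[r_u(S_x)]&=\theta+\theta\int_\theta^1\frac{\Psi(z)}{z^2}\,dz\ge\theta+\frac\theta\beta\int_\theta^a\frac{a-z}{z^2}\,dz\\
&=\theta+\frac{a-\theta-\theta\ln(a/\theta)}{\beta}.
\end{align*}
This expression is convex in $\theta$. Its minimum is at $\theta=ae^{-\beta}$, where it equals $a(1-e^{-\beta})/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
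\textbf{Part I (upper bounds).} Fix a schedule, and let $x(t)$ be its vector of vaccination probabilities given $\tau=t$. Let $r^t$ be the function (\ref{eq:r}) for the constant delay $t$. Then $r^t\le m(t)\,r$. By Theorem~\ref{th:point} and Lemma~\ref{lem:splice}, the reward given $\tau=t$ is at most
\[
\tfrac43\,\Ex[r^t(S_{x(t)})]\le\tfrac43\,m(t)\,\frac{\Fix_k}{1-\eps_k}.
\]
Averaging over $\tau$ gives the first bound.

For the second, note that for $i>j$,
\[
\frac{\pi_i(t)-\pi_j(t)}{1-\pi_j(t)}\le\pi_i(t)\le m(t)p_i.
\]
Set $\bar x_v=\Ex[m(\tau)x_v(\tau)]/M$. Then $\bar x\in[0,1]^{V'}$, and $\sum_v\bar x_v\le k$ because the budget holds for each value of $\tau$. Applying Lemma~\ref{lem:hazard} given $\tau$ and averaging yields
\[
a_u\le p_j+M\sum_{j<i\le h}\bar x_ip_i\qquad\text{for all }u\text{ and }j.
\]
Lemma~\ref{lem:beta} with $\beta=M$, followed by Lemma~\ref{lem:splice}, gives the second bound.

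The minimum in the theorem exceeds $M$ by $\min\{M/3,\,M/(e^M-1)\}$. The first term increases in $M$, the second decreases, and they agree at $M=\ln4$. The excess is thus at most $(\ln4)/3<1/2$.

\vspace{1mm}
\noindent\textbf{Part II (lower bound).} For each $d\le D$, attach to $s$ a total of $B$ paths of $d$ edges, each ending in a hub with $\lfloor W/p_d\rfloor$ leaves. Every single node has reward at most $W+D$, so $\Fix_k\le k(W+D)$.

The policy gives one dose to a leaf at time zero and waits until time $\tau$. It then chooses $d\le D$ to maximize $\pi_d(\tau)/p_d$. If at least $k-1$ paths of that length have no infected node other than $s$, it vaccinates the hubs of $k-1$ of them. Given $\tau$, the number of such paths is binomial with parameters $B$ and $e^{-\lambda\tau}$, so there are enough with probability tending to $1$ as $B\to\infty$. By memorylessness, each of these doses succeeds with probability $\pi_d(\tau)$. Letting $W\to\infty$ and then $B\to\infty$, dominated convergence gives
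\[
\Gamma_k\ge\Bigl(1-\frac1k\Bigr)\Ex\Bigl[\max_{d\le D}\frac{\pi_d(\tau)}{p_d}\Bigr].
\]
Finally let $D\to\infty$.
\end{proof}

The theorem is insensitive to how the delay is observed. Part I allows the planner to know $\tau$ from the start. In Part II it suffices to see when a node becomes immune: attach one more path of $B$ edges to $s$ and give the first dose to its end. That dose succeeds with probability tending to $1$, and the limits are unchanged.

\subsection{Exponential Delays and Tree Size}

The simulations in~\cite{LHLE} use an exponential delay. This case already attains the largest possible order of growth in $n$.

\begin{corollary}\label{cor:log}
(i) If $\tau$ is exponential with rate $\mu\le\lambda$, then
\[
\ln(\lambda/\mu)-13\le M\le1+\ln(1+\lambda/\mu).
\]
(ii) On an $n$-node tree, $\Ad_k\le(4+2\ln n)\Fix_k$ for every budget and delay distribution. A ratio $\Omega(\log n)$ occurs on trees with at most $n$ nodes, with $k=2$ and an exponential delay whose mean depends on $n$.
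\end{corollary}

\begin{proof}
Rescale time so that $\lambda=1$. Let $K$ be Poisson with mean $\tau$, given $\tau$. For $1\le i\le d\le D$,
\[
\ind\{K<d\}/p_d\le\ind\{K<D\}/p_{\max\{i,K+1\}}.
\]
Take expectations given $\tau$, maximize over $d$, and average. This gives
\begin{equation}\label{eq:max}
\Ex\Bigl[\max_{i\le d\le D}\frac{\pi_d(\tau)}{p_d}\Bigr]\le1+\!\sum_{d=i+1}^D\!\frac{p_d-p_{d-1}}{p_d}\le1+\ln\frac{p_D}{p_i}.
\end{equation}

(i) Here $p_d=1-(1+\mu)^{-d}\le\mu d$. The upper bound is (\ref{eq:max}) with $i=1$ and $D\to\infty$. For $t\ge1$, take $d=\lceil t+t^{3/4}\rceil$. Chebyshev's inequality gives $\pi_d(t)\ge1-t^{-1/2}$, so
\[
\mu\,m(t)\ge\frac{1-t^{-1/2}}{t+2t^{3/4}}\ge\frac1t-\frac{3}{t^{5/4}}.
\]
Using $1-\mu t\le e^{-\mu t}\le1$, we obtain
\[
M\ge\int_1^{1/\mu}\Bigl(\frac1t-\mu-\frac3{t^{5/4}}\Bigr)dt\ge\ln\frac1\mu-13.
\]

(ii) Let $D$ be the largest depth of a non-leaf node. We may assume $D\ge1$, and then $\Fix_k\ge p_D$. Let $i\le D$ be the smallest index with $p_i>p_D/n$. For every $S$,
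\[
r^t(S)\le n\,\pi_{i-1}(t)+r(S)\max_{i\le d\le D}\frac{\pi_d(t)}{p_d}.
\]
Apply Theorem~\ref{th:greedy} given $\tau$, and average using (\ref{eq:max}):
\[
\Ad_k\le2\bigl(np_{i-1}+(1+\ln n)\Fix_k\bigr)\le(4+2\ln n)\Fix_k.
\]

For the example, let $\mu=2^{-J}$. For $i=1,\dots,J$, attach to $s$ a path of $2^{i+2}$ edges ending in a hub with $2^{2J-i}$ leaves. The tree has $O(4^J)$ nodes. A node on path $i$ has at most $5\cdot2^{2J-i}$ descendants and success probability at most $2^{i+2-J}$. Hence $\Fix_2\le40\cdot2^J$.

Use the first dose to learn $\tau$. If $\tau\in(2^{i-1},2^i]$ with $1\le i\le J$, vaccinate hub $i$ at time $\tau$. This case has probability at least $2^{i-1-J}/e$. The dose then succeeds with probability $\pi_{2^{i+2}}(2\tau)\ge1/2$, by Markov's inequality. Summing over $i$ gives $\Ad_2\ge J2^J/(4e)$, so the ratio is at least $J/(160e)$.
\end{proof}

\subsection{One Trial Dose}

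We next show that a very limited form of adaptivity removes the logarithmic loss. The \emph{trial policy} vaccinates one leaf at time zero and waits until time $\tau$. It then contracts the infected nodes into a single source, obtaining a tree $G_\tau$. The remaining $k-1$ doses go at once to an optimal fixed set for $G_\tau$ and the now known delay. Let $\Tr_k$ be its reward.

Optimal fixed sets can be computed efficiently. Give each edge entering depth $d$ the length $p_d-p_{d-1}$, and weight each node by its number of children. Maximizing (\ref{eq:r}) is then the $k$-median problem on a directed tree with a free facility at the root, which dynamic programming solves with polynomially many arithmetic operations~\cite{VGGIL}.

\begin{theorem}\label{th:trial}
Under the observation model of Section~\ref{se:model}, for every tree, every delay distribution, and $k\ge2$,
\[
(1-\eps_k)\Ad_k\le\frac{e}{e-1}\,\Fix_k+\frac{4k}{3(k-1)}\,\Tr_k.
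\]
Hence $\max\{\Fix_k,\Tr_k\}\ge\Ad_k/3$ whenever $k$ exceeds an absolute constant.
\end{theorem}

\begin{proof}
Fix an adaptive policy. Call a dose \emph{early} if $T_v<\tau$, and \emph{late} otherwise. We bound the numbers of nodes saved by the two kinds separately.

\vspace{1mm}
\noindent\textbf{Early doses.} Before time $\tau$, no immunization period has ended, and the policy sees only the free epidemic. Let $T_v^\infty$ be the time at which it would vaccinate $v$ if no period ever ended. This stopping time depends only on the free epidemic and the private randomness. The dose at $v$ is early exactly when $T_v^\infty<\tau$, and then $T_v=T_v^\infty$. Put $x'_v=\pr\{T_v^\infty<\tau\}$, so that $\sum_vx'_v\le k$.

Given $\tau=t$, the strong Markov property bounds the probability of a successful early dose at $v$ by $\pr\{T_v^\infty<t\}\,\pi_{d_v}(t)$. The first factor is nondecreasing in $t$ and the second is decreasing, so their covariance under the distribution of $\tau$ is nonpositive. The unconditional probability is therefore at most $x'_vp_{d_v}$.

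The probability that any dose among the ancestors of $u$ at depth at most $j$ succeeds is at most $p_j$. Thus an early dose saves $u$ with probability at most $p_j+\sum_{j<i\le h}x'_ip_i$, for every $j$. By Lemma~\ref{lem:beta} with $\beta=1$ and Lemma~\ref{lem:splice}, early doses save at most $\frac{e}{e-1}\Fix_k/(1-\eps_k)$ nodes in expectation.

\vspace{1mm}
\noindent\textbf{Late doses.} The infected set at time $\tau$ is $\{v:Z_v\le\tau\}$ under every policy, so $G_\tau$ does not depend on the policy. Given $\mathcal F_\tau$, the free epidemic restarts on $G_\tau$. The late doses at its non-root nodes, with times shifted by $\tau$, form a schedule with a constant delay. All other late doses fail.

Let $F_l$ be the optimal time-zero reward with $l$ doses in this residual problem. By Theorem~\ref{th:point} and Lemma~\ref{lem:splice}, late doses save at most $\frac43F_k/(1-\eps_k)$ nodes in conditional expectation. Discarding one of the $k$ doses at random shows $F_{k-1}\ge(1-1/k)F_k$. Also $\Tr_k\ge\Ex[F_{k-1}]$.

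Adding the two bounds proves the inequality. The last claim follows from $e/(e-1)+4/3<2.92$.
\end{proof}

\section{Discussions on Other Network Scenarios}

A connected set of initial sources can be contracted into one root, so all our results cover that case. We consider two further changes, both with a constant delay.

\subsection{Unequal Infection Rates}

Suppose that each edge of the tree has its own exponential rate. Along the path to $u$, write $Z_i=Z_{v_i}$, $Z_0=0$, and $p_i=\pr\{Z_i>\tau\}$. We check that (\ref{eq:hazard}) still holds for $0\le j\le h$.

Let the infection be at depth $y$ when $v_i$ is vaccinated, and put $Z''=Z_i-Z_j$. We must bound the conditional probability of $B_i$ by
\begin{equation}\label{eq:target}
\pr\{Z_j+Z''>\tau\mid Z_j\le\tau\}=(p_i-p_j)/q_j.
\end{equation}
If $y\ge j$, that probability is at most $\pr\{Z''>\tau\}$, which suffices. If $y<j$, it equals $\pr\{Z'\le\tau<Z'+Z''\}$, where $Z'=Z_j-Z_y$.

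A sum of independent exponentials has a log-concave distribution function~\cite{Prekopa}. If $F$ is that of $Z'$, then
\[
\pr\{Z_j\le t\}/F(t)=\Ex[F(t-Z_y)/F(t)]
\]
is nondecreasing in $t>0$. Hence $Z_j$ given $Z_j\le\tau$ stochastically dominates $Z'$ given $Z'\le\tau$. Both are independent of $Z''$, so $\pr\{Z'+Z''>\tau\mid Z'\le\tau\}$ is at most (\ref{eq:target}), as required.

Lemmas~\ref{lem:lottery} and~\ref{lem:splice} use only that success probabilities increase along paths. Therefore Theorems~\ref{th:point} and~\ref{th:greedy} and the upper bound in Theorem~\ref{th:exact} hold for unequal rates, with $3/4$ in place of $\rho$.

\subsection{Networks with Cycles}

On a general graph, count as saved every node that is never infected. On a tree this changes the reward by at most $k$. Let $\lambda\tau=\ln2$ and $g=4\lceil\log_2W\rceil$. Join $s$ to $g$ gates, and attach to each gate eight paths of $100g$ edges. Join each of $W$ further nodes to all $8g$ path ends. Then $n=W+O(g^2)$. Take $k=6g$.

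An adaptive policy vaccinates the gates at time zero and the path ends below infected gates at time $\tau$. It saves all $W$ nodes if at most $5g/8$ of the edges at $s$ are crossed by time $\tau$ and every path takes longer than $2\tau$ to cross. The first condition fails with probability at most $e^{-g/32}$, by Hoeffding's inequality. The second fails with probability at most $8g\cdot2\ln2/(100g)<0.12$, by Markov's inequality. The reward is thus at least $W/2$ for large $W$.

A fixed set has doses on all eight paths of at most $3g/4$ gates. The edges from $s$ to the other gates are crossed by time $\tau$ independently, each with probability $1/2$. If any one is crossed, every unvaccinated node among the $W$ is eventually infected. The reward is at most $W2^{-g/4}+k+O(g^2)=O(\log^2n)$. Hence the gap is $\Omega(n/\log^2n)$.

\section{Numerical Examples}

Table~\ref{tab:values} evaluates the limit in Theorem~\ref{th:exact} from (\ref{eq:rho}). A delay of half the mean edge-crossing time already gives almost the largest possible gap. The dependence on $\lambda\tau$ is not monotone, since it is governed by how close some $p_d$ comes to $1/2$.

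\begin{table}[ht]
\caption{Limiting gap for a constant delay}\label{tab:values}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\lambda\tau$ & $0.1$ & $0.25$ & $0.5$ & $\ln2$ & $1$ & $2$ & $10$\\ \hline
$1/\rho$ & $1.094$ & $1.208$ & $1.313$ & $4/3$ & $1.303$ & $1.318$ & $1.330$\\ \hline
\end{tabular}
\end{table}

The default setting of~\cite{LHLE} has $\lambda=1$ and an exponential delay with mean $10$. There,
\[
M\ge\Ex[\max\{1,11e^{-\tau}\}]=1+\tfrac{10}{11}\cdot11^{-1/10}>1.71,
\]
and $M\le1+\ln11$. Theorem~\ref{th:random} places the large-budget gap between $1.71$ and $3.52$, compared with $1.330$ for a known delay of the same mean. These are worst cases over trees, and we make no claim about the random trees simulated in~\cite{LHLE}.

\section{Conclusion}

We have quantified the gain from holding doses in reserve when immunization on a tree is delayed. For a known delay and large budgets, the worst-case gain is an explicit factor whose maximum is $4/3$. For an unknown common delay it can be logarithmic, and the better of immediate vaccination and the trial policy remains within a constant factor of optimal. Two questions remain open: whether $\Gamma_k\le4/3$ for every finite $k$ when the delay is constant, and what the sharp gap is when each dose has its own independent delay.

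\end{document}
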